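# Polymer Expansions and District Orthogonality in Finite-State Nested Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimation in a nested Markov model starts from its tangent space. For strictly positive finite-state laws on any acyclic directed mixed graph (ADMG), Wei (2026) proved that the recursive-head coordinates map isomorphically onto this space and that different districts contribute orthogonal subspaces. We give a short proof from the definition of the model, assuming neither the Evans–Richardson parameterization nor any theorem on fixing.

Attach to each intrinsic set a function that sums to zero in every head variable, and add up products of these functions over vertex subsets. The model consists exactly of the positive sums of this form. Marginalizing a childless vertex, or fixing a vertex, deletes that vertex from the sum. The recursive-head coordinates are a triangular substitution, the Möbius formula is the same sum regrouped, and the orthogonality is that of martingale differences.

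## 1. Introduction

Hidden variables impose equality constraints on an observed law that go beyond conditional independence, and the nested Markov model collects them [10]. The tangent space of the model decides how much they help an estimator. Wei [15] identified that space for strictly positive finite-state laws on an arbitrary ADMG. It is the isomorphic image of the recursive-head coordinate space, and it is the orthogonal direct sum of the score spaces of the districts [15, Theorem 3.1, Corollary 3.3 and Theorem 3.8]. This is the main theorem of [15], on which its estimation theory rests. We give a simpler proof with the same hypotheses and conclusions.

The constraints go back to Robins [11] and Verma and Pearl [14]. Tian and Pearl [12] derived them from two operations, splitting into districts and summing out childless vertices. Richardson, Evans, Robins and Shpitser [10] merged these into fixing and proved that the order of fixing is immaterial. Evans and Richardson [5] constructed the recursive-head chart, and Evans [4] showed that the nested and latent-variable models have equal dimension. In efficiency theory, mb-shielded graphs are treated in [1], ordinary conditional independence models in [9], and a single nested constraint on general state spaces in [8].

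The only earlier proof of the theorem known to us is that of [15]. Its last step, a mixed derivative of the normalization identity, is short. The work lies in establishing the chart [15, Appendix A.3], which uses the theory of head partitions from [5] and the fixing calculus from [10]. It also needs a positivity lemma for signed factors, a simultaneous induction on existence, consistency and uniqueness, and an eight-step induction reconciling the two formalisms.

We use instead an additive parameterization in which the defining properties of the model can be read off term by term. It has the form of a polymer partition function [6], with weights resembling Lancaster's additive interactions [7]. Its closest statistical relatives are the connected-set parameters of Drton and Richardson [2] for bidirected graphs and the interaction spaces used in [4] near the uniform law. Two steps are retained from the earlier proofs: matching the margins at different sinks [5, proof of Theorem 5.4], and differentiating a smooth left inverse [15].

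**Contributions.** The theorem is due to [15] and the chart to [5]. The new material is the following route to them.

1. *Fixing as deletion (Lemma 3.2).* One calculation yields the positivity, order invariance and smooth recovery of all intrinsic kernels.
2. *A parameterization without head partitions (Proposition 3.3).* The parameter of an intrinsic set is the remainder left after its margins have been matched.
3. *The chart and its geometry (Theorems 4.1 and 4.2).* These follow by a triangular substitution. Head partitions enter only in Lemma 3.6 and Proposition 3.7, which check that the resulting map is given by the formula in [15].

**Organization.** Section 2 gives the definitions, Section 3 develops the expansion, and Section 4 states the geometry and two consequences. Section 5 discusses scope. Complete proofs are in Appendix A, in the order of the statements.

## 2. Finite-state setup

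Let $\mathcal G$ be a conditional ADMG with finite sets $V$ of random and $W$ of fixed vertices. Directed edges end in $V$ and form no cycle, bidirected edges join vertices of $V$, and every fixed vertex has a child. An ADMG has $W=\varnothing$. Each vertex has a finite state space $\mathcal X_v$, with at least two states if $v\in V$. All functions are real functions on $\mathcal X_{V\cup W}$, and $\Sigma_Bf$ is the sum of $f$ over $x_B$.

For $S\subseteq V$, let $\mathcal D(S)$ be the set of *districts* of $S$, its components under the bidirected edges inside $S$. "Connected" always refers to these edges. Put
$$H(S)=S\setminus\operatorname{pa}(S),\qquad T(S)=\operatorname{pa}(S).$$
The elements of $H(S)$ are the *sinks* of $S$. A function is *$S$-local* if it depends only on the coordinates in $S\cup\operatorname{pa}(S)=H(S)\sqcup T(S)$.

### 2.1. The model and fixing

Put $\mathcal N_+(\varnothing)=\{1\}$. For $S\ne\varnothing$, let $\mathcal N_+(S)$ consist of the strictly positive $S$-local functions $q$ such that:

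- **(N1)** if $S$ has several districts, then $q$ is a product of members of $\mathcal N_+(D)$, one for each $D\in\mathcal D(S)$;
- **(N2)** $\Sigma_vq\in\mathcal N_+(S\setminus v)$ for every sink $v$ of $S$.

Then $\mathcal N_+(\mathcal G):=\mathcal N_+(V)$ is the strictly positive part of the nested Markov model $\mathcal N(\mathcal G)$ of [4, Definition 3.1]. Ancestral margins are the same as successive sink margins, so it is also the set of strictly positive recursively factorizing kernels of [5, Definition 3.3].

Let $v\in D\in\mathcal D(S)$. The vertex $v$ is *fixable* in $S$ if no directed path within $S$ leads from $v$ to another vertex of $D$. Fixing it replaces $S$ by $S\setminus v$, and divides a positive function $q$ by the conditional of $x_v$ given its Markov blanket:
$$\phi_vq=q\,\frac{\Sigma_v\Sigma_Bq}{\Sigma_Bq},\qquad B=S\setminus\{D\cup\operatorname{pa}(D)\}.\tag{2.1}$$
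A set obtained from $S$ by successive fixings is *reachable from $S$*, or simply *reachable* when $S=V$. The *intrinsic* sets are the districts of reachable sets, and they form the family $\mathcal I$. We use two elementary facts.

- **(F1)** Sinks are fixable. Any union of districts of $S$ is reachable from $S$, by fixing the other vertices in reverse topological order. Hence the intrinsic sets are the nonempty connected reachable sets.
- **(F2)** A vertex fixable in $S$ is fixable in every subset of $S$ containing it. Hence a reachable set $C$ is reachable from every $S\supseteq C$: follow a sequence from $V$ to $C$ and skip the vertices outside $S$.

### 2.2. Recursive-head coordinates and the Möbius map

Choose a corner state $k_v$ for each $v\in V$, and put
$$\widetilde{\mathcal X}_v=\mathcal X_v\setminus\{k_v\},\qquad \rho_v(x)=\mathbf 1\{x_v=k_v\},\qquad \rho_B=\prod_{v\in B}\rho_v.$$
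For $C\in\mathcal I$, call $H(C)$ its *head* and $T(C)$ its *tail*. Let $U_C$ be the space of real arrays on $\widetilde{\mathcal X}_{H(C)}\times\mathcal X_{T(C)}$, and let $U=\bigoplus_{C\in\mathcal I}U_C$.

Given a positive function $q$, let $q_C$ be the result of fixing along a chosen sequence from $V$ to $C$. Define $\Theta(q)\in U$ by
$$\Theta(q)_C=\frac{q_C}{\Sigma_{H(C)}q_C}\quad\text{on }\widetilde{\mathcal X}_{H(C)}\times\mathcal X_{T(C)},\tag{2.2}$$
with any other coordinates held at chosen reference values. For any choices, $\Theta$ is rational and smooth on the open set of positive functions. We shall prove that the choices do not matter on the model.

Let $L_C$ be the space of $C$-local functions $f$ with $\Sigma_vf=0$ for all $v\in H(C)$. The functions $\mathbf 1\{x_v=y\}-\rho_v$, $y\in\widetilde{\mathcal X}_v$, form a basis of the zero-sum functions of $x_v$. Hence every $\theta_C\in U_C$ extends uniquely to an element of $L_C$, namely
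$$\hat\theta_C(x)=\sum_{y\in\widetilde{\mathcal X}_{H(C)}}\theta_C(y\mid x_{T(C)})\prod_{v\in H(C)}\bigl(\mathbf 1\{x_v=y_v\}-\rho_v(x)\bigr).\tag{2.3}$$

For $B\subseteq V$, select the inclusion-maximal intrinsic sets among those with head inside $B$, delete their heads from $B$, and repeat. Let $\mathfrak P(B)$ be the family of all sets selected. Their heads partition $B$, as Lemma 3.6 will confirm. The *Möbius map* is
$$\Phi(\theta)=\sum_{B\subseteq V}\rho_{V\setminus B}\,m_B,\qquad m_B=\prod_{C\in\mathfrak P(B)}\hat\theta_C.\tag{2.4}$$
Inserting (2.3) gives the alternating sum [15, (2.4)]. Indeed, if $N$ is the set of noncorner vertices of a cell $x$, only terms with $B\supseteq N$ and $y_N=x_N$ survive, and each vertex of $B\setminus N$ contributes $-1$. Put $\Omega=\{\theta\in U:\Phi(\theta)>0\}$.

### 2.3. Scores

Let $W=\varnothing$, and let $P$ have mass function $p\in\mathcal N_+(\mathcal G)$. The tangent space $\mathcal T_P\subseteq L_2(P)$ is the span of the scores $\dot p_0/p$ of paths $p_t$ in $\mathcal N(\mathcal G)$ that pass through $p$ at $t=0$ and are differentiable there. Such paths are strictly positive near zero. For $C\in\mathcal I$ and $D\in\mathcal D(V)$, define
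$$J_Pu=\frac1p\,\frac{\mathrm d}{\mathrm dt}\Phi\{\Theta(p)+tu\}\Big|_{t=0},\qquad \mathcal S_C=J_P(U_C),\qquad \mathcal S_D^{\rm nat}=\sum_{C\in\mathcal I,\ C\subseteq D}\mathcal S_C.$$

## 3. The polymer expansion

Let $w=(w_C)\in L:=\bigoplus_{C\in\mathcal I}L_C$. Set $w_C=0$ for nonempty connected sets that are not intrinsic. For arbitrary subsets $A,S\subseteq V$, define
$$w_A=\prod_{C\in\mathcal D(A)}w_C,\qquad Z_S=Z_S(w)=\sum_{A\subseteq S}\rho_{S\setminus A}\,w_A,\tag{3.1}$$
so that $w_\varnothing=Z_\varnothing=1$. The function $Z_S$ is $S$-local and is a polynomial in the blocks $w_C$ with $C\subseteq S$. For intrinsic $C$, the block $w_C$ enters $Z_C$ only as the term $A=C$.

### 3.1. Representation of the model

**Lemma 3.1 (Product and sink rules).** *Let $w\in L$ and $S\subseteq V$.*

*(i) If $S=S'\sqcup S''$ and no bidirected edge joins the two parts, then $Z_S=Z_{S'}Z_{S''}$.*

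*(ii) If $v$ is a sink of $S$, then $\Sigma_v$ annihilates every term of $Z_S$ with $v\in A$, and $\Sigma_vZ_S=Z_{S\setminus v}$.*

Interventional laws obey the same two rules [12], and Zhao [16] notes that order invariance of fixing is immediate when such laws exist. Here the $Z_S$ take their place, although they may be signed and need not come from a latent-variable model.

**Lemma 3.2 (Fixing deletes a vertex).** *Suppose $Z_S>0$, and let $v\in D\in\mathcal D(S)$.*

*(i) In any topological order of $S$, the conditional under $Z_S$ of $x_v$ given its predecessors is $Z_{D_{\le v}}/Z_{D_{<v}}$. The subscripts denote the parts of $D$ up to and before $v$.*

*(ii) If $v$ is fixable in $S$, then $\phi_vZ_S=Z_{S\setminus v}$. In particular, $Z_{S\setminus v}>0$.*

**Proposition 3.3 (Representation).** *For every reachable $S$,*
$$\mathcal N_+(S)=\{Z_S(w):w\in L,\ Z_S(w)>0\}.$$
*A positive $Z_S(w)$ determines $w_C$ for every intrinsic $C\subseteq S$.*

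**Example 3.4 (The Verma constraint).** For $1\to2\to3\to4$ with $2\leftrightarrow4$, the intrinsic sets are the singletons and $\{2,4\}$. Thus
$$Z_V=(\rho_1+w_1)(\rho_3+w_3)(\rho_2\rho_4+w_2\rho_4+\rho_2w_4+w_{24}).$$
Summing the last factor over $x_2$ leaves $\rho_4+w_4$, which depends only on $(x_3,x_4)$.

### 3.2. Passage to recursive-head coordinates

For intrinsic $C$, let $Y_C$ be the sum of those terms of $Z_C$ whose index contains the head. We link $w$ to $\theta$ by the equations
$$Y_C:=\sum_{H(C)\subseteq A\subseteq C}\rho_{C\setminus A}\,w_A=\hat\theta_C\,Z_{C\setminus H(C)},\qquad C\in\mathcal I.\tag{3.2}$$

**Lemma 3.5 (Triangular substitution).** *For each $\theta\in U$, the system (3.2) has a unique solution $w(\theta)\in L$, and $w_C(\theta)$ is a polynomial in the blocks $\theta_{C'}$ with $C'\subseteq C$. If $Z_V(w)>0$, then $(w,\theta)$ satisfies (3.2) if and only if $\theta=\Theta\{Z_V(w)\}$.*

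Together with Proposition 3.3, this already inverts $\Theta$ on the model by the polynomial map $\theta\mapsto Z_V\{w(\theta)\}$. It remains to recognize that map as (2.4).

Put $\operatorname{ex}(K)=\bigcup_{C\in\mathcal D(K)}H(C)$. Call a set *closed* if it can be obtained from $V$ by steps $K\mapsto K\setminus v$ with $v\in\operatorname{ex}(K)$. The condition on $v$ is called primal fixability in [1]. The next lemma is a partition into intervals of the kind familiar from convex geometries [3].

**Lemma 3.6 (Intervals).** *Let $S$ be closed and $B\subseteq S$. There is exactly one closed $K\subseteq S$ with $\operatorname{ex}(K)\subseteq B\subseteq K$. Its districts are the maximal intrinsic sets among those with head inside $B$.*

**Proposition 3.7 (Regrouping).** *For every $\theta\in U$, we have $\Phi(\theta)=Z_V\{w(\theta)\}$.*

## 4. Tangent geometry

### 4.1. The chart and the district decomposition

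**Theorem 4.1 (Recursive-head chart; [15, Theorem 3.1]).** *The set $\Omega$ is open. The map $\Phi$ is a smooth embedding of $\Omega$ into the affine space $\{q:\Sigma_Vq=1\}$, with image $\mathcal N_+(\mathcal G)$ and inverse $\Theta$.*

*For $\theta\in\Omega$ and $u_1,\dots,u_m\in U$, the kernels $\Phi(\theta+\sum_jt_ju_j)$ lie in $\mathcal N_+(\mathcal G)$ for all $t$ in a cube about zero. They form an $m$-dimensional submodel if the $u_j$ are linearly independent.*

*If $W=\varnothing$, then $J_P$ is an isomorphism from $U$ onto $\mathcal T_P$ for every $P\in\mathcal N_+(\mathcal G)$.*

**Theorem 4.2 (District orthogonality; [15, Corollary 3.3 and Theorem 3.8]).** *For every finite-state ADMG $\mathcal G$ and every $P\in\mathcal N_+(\mathcal G)$,*
$$\mathcal T_P=\bigoplus_{C\in\mathcal I}\mathcal S_C=\bigoplus^{\perp}_{D\in\mathcal D(V)}\mathcal S_D^{\rm nat},\qquad \dim\mathcal S_C=\dim U_C.$$
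*The first sum is algebraically direct, and the second is orthogonal in $L_2(P)$.*

### 4.2. Projection and interventions

Two further results of [15] follow quickly. In both, $W=\varnothing$. Let $b_D$ be the vector of scores $J_Pe$, where $e$ runs over the coordinate vectors of the blocks inside $D$, and put $G_D=\mathbb E_P(b_Db_D^\top)$.

**Corollary 4.3 (Gram formulas).** *Each $G_D$ is positive definite, and the projection of $f\in L_2(P)$ onto $\mathcal T_P$ is $\sum_Db_D^\top G_D^{-1}\mathbb E_P(b_Df)$. A functional given by a differentiable $F(\theta)$ has canonical gradient $\sum_Db_D^\top G_D^{-1}\nabla_DF$, where $\nabla_DF$ is the gradient at $\Theta(p)$ in the blocks inside $D$.*

**Corollary 4.4 (Configured laws).** *Let every district of $R\subseteq V$ be intrinsic, and let $\mathcal G_R$ be the induced ADMG. For each $D\in\mathcal D(R)$, choose a configuration $a_D$ of $\operatorname{pa}(D)\setminus R$. Let $\operatorname{Sel}\theta$ consist of the blocks $\theta_C$, $C\subseteq D\in\mathcal D(R)$, evaluated at $a_D$. Then, for $\theta\in\Omega$ and $q=\Phi(\theta)$,*
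$$\prod_{D\in\mathcal D(R)}q_D\big|_{a_D}=\Phi_{\mathcal G_R}(\operatorname{Sel}\theta)\in\mathcal N_+(\mathcal G_R).$$

These contain Proposition 3.10 and Theorem 5.5 of [15]. A mean under the configured law is a polynomial in $\theta$, so Corollary 4.3 also gives the efficient influence function of [15, Theorem 5.8].

## 5. Discussion

**What the proof shows.** Once the smaller kernels are known, the constraints on an intrinsic kernel are linear: they prescribe its margin at each sink. The kernel is therefore free up to an element of $L_C$, subject to positivity. The expansion (3.1) takes that element as the parameter and writes down a solution of all the margin equations at once. Head partitions appear only when the parameter is re-expressed as a conditional probability.

**Limits and extensions.** Strict positivity is needed for the divisions in Lemma 3.2, so boundary laws are excluded, as in [15]. We have not revisited the causal identification or estimation results of that paper. Lemma 3.1 uses only that $\rho_v$ is a function of $x_v$ with total mass one, which suggests a version for densities on general state spaces. We make no claim about tangent spaces in that setting.

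## Appendix A. Proofs

### A.1. Proofs in Section 3

**Proof of Lemma 3.1.** Under the hypothesis of (i), $w_A=w_{A\cap S'}w_{A\cap S''}$ for all $A\subseteq S$, so the sum factors.

For (ii), $v$ is a parent of no vertex of $S$, so $x_v$ occurs in just one factor of $\rho_{S\setminus A}w_A$. If $v\in A$, that factor is $w_C$ for the district $C$ of $A$ containing $v$. Then $v\in H(C)$ and $\Sigma_vw_C=0$. If $v\notin A$, that factor is $\rho_v$, which sums to one. The surviving terms are those of $Z_{S\setminus v}$. ∎

**Proof of Lemma 3.2.** (i) Summing out vertices in reverse order shows, by the sink rule, that the conditional is $Z_{S_{\le v}}/Z_{S_{<v}}$, a ratio of positive functions. By the product rule, the factor $Z_{S_{<v}\setminus D}$ cancels.

(ii) Let $B$ be as in (2.1), and let $A$ be $S$ without the proper descendants of $v$ in $S$. Then $v$ is a sink of $A$. By fixability $A$ contains $D$, and it is closed under taking parents in $S$, so $S\setminus A\subseteq B$. Summing out $S\setminus A$ in reverse topological order gives
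$$\Sigma_{S\setminus A}Z_S=Z_A=Z_D\,Z_{A\setminus D}.$$
The first factor is free of $x_B$ and the second is free of $x_v$. With $g=\Sigma_{A\cap B}Z_{A\setminus D}$, it follows that
$$\Sigma_BZ_S=Z_D\,g,\qquad \Sigma_v\Sigma_BZ_S=Z_{D\setminus v}\,g.$$
Both sums are positive. Therefore $\phi_vZ_S=Z_SZ_{D\setminus v}/Z_D=Z_{S\setminus D}Z_{D\setminus v}=Z_{S\setminus v}$. ∎

**Proof of Proposition 3.3.** *Step 1: uniqueness.* Suppose $Z_S>0$, and let $C\subseteq S$ be intrinsic. By (F2) and Lemma 3.2(ii), $Z_C$ is obtained from $Z_S$ by fixing and is positive. Since $Z_C-w_C$ involves only smaller blocks, induction on $|C|$ determines $w_C$.

The other two steps are inductions on $|S|$, trivial for $S=\varnothing$. By (F1), passing to a district or deleting a sink preserves reachability.

*Step 2: a positive expansion is in the model.* The district factors of $Z_S$ are positive by Step 1, and its sink margins are positive. Lemma 3.1 and the induction hypothesis give (N1) and (N2).

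*Step 3: a member of the model is an expansion.* Let $q\in\mathcal N_+(S)$. If $S$ has several districts, represent each factor in (N1) by the induction hypothesis. Different districts use different blocks, so one $w$ represents all the factors, and $q=Z_S(w)$ by the product rule.

Otherwise $S$ is intrinsic. For each sink $v$, (N2) and the induction hypothesis give $w^v\in L$ with $\Sigma_vq=Z_{S\setminus v}(w^v)$. For distinct sinks $u$ and $v$, the sink rule gives
$$Z_{S\setminus\{u,v\}}(w^u)=\Sigma_u\Sigma_vq=Z_{S\setminus\{u,v\}}(w^v)>0.$$
By Step 1, $w^u$ and $w^v$ agree on the blocks inside $S\setminus\{u,v\}$. Hence some $w\in L$ with $w_S=0$ agrees with every $w^v$ on the blocks inside $S\setminus v$.

The remainder $f=q-Z_S(w)$ is $S$-local, and $\Sigma_vf=0$ for every sink $v$. Thus $f\in L_S$, and resetting $w_S=f$ gives $Z_S(w)=q$. ∎

**Proof of Lemma 3.5.** Every term of $Y_C$ lies in $L_C$, by Lemma 3.1(ii). So does the right side of (3.2), because $Z_{C\setminus H(C)}$ depends only on $x_{T(C)}$. The term $A=C$ is $w_C$, and all other blocks of $w$ in the equation are indexed by proper subsets of $C$. Solving for $w_C$ in order of increasing $|C|$ proves the first assertion.

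Now let $q=Z_V(w)>0$. Lemma 3.2(ii) gives $q_C=Z_C>0$ along every fixing sequence, and the sink rule gives $\Sigma_{H(C)}q_C=Z_{C\setminus H(C)}$. Both are $C$-local, so the choices in (2.2) are immaterial.

Two elements of $L_C$ coincide exactly when they agree on the cells where no head variable is at its corner. On those cells $Y_C=Z_C$, because every omitted term contains a factor $\rho_v$ with $v\in H(C)$. Thus (3.2) says precisely that $\theta_C=q_C/\Sigma_{H(C)}q_C$ on those cells. ∎

**Proof of Lemma 3.6.** Every closed $K$ has two properties.

(a) *Its districts are intrinsic.* This holds for $V$. Deleting a sink of an intrinsic district leaves a reachable set, whose districts are intrinsic, and does not affect the other districts.

(b) *If $C$ is connected and $H(C)\subseteq K$, then $C\subseteq K$.* Otherwise the first vertex of $C$ to be deleted was a sink of a district containing $C$. It would then lie in $H(C)\subseteq K$.

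To find $K$, start from $S$ and keep deleting vertices of $\operatorname{ex}(\cdot)$ outside $B$ until none remains. For any closed $K$ with $\operatorname{ex}(K)\subseteq B\subseteq K$, each district is intrinsic by (a) and has its head in $B$. By (b), every intrinsic set with head in $B$ lies in one of these districts. They are therefore the maximal such sets, which also proves that $K$ is unique. ∎

**Remark A.1 (Conventions).** In [5, 15] a head $H$ is ranked by its intrinsic closure $I$, obtained by alternately restricting to the ancestors of $H$ and to the districts meeting $H$. This agrees with Section 2.2, because $I=C$ when $H=H(C)$. Indeed, $I$ and $C$ are reachable, hence closed, and (b) gives $C\subseteq I$. All districts of $I$ meet $H$, so $I$ is connected. Its sinks lie in $H$, so (b) gives $I\subseteq C$.

**Proof of Proposition 3.7.** Put $w=w(\theta)$ and $\Phi_S=\sum_{B\subseteq S}\rho_{S\setminus B}m_B$. We prove $\Phi_S=Z_S$ for closed $S$ by induction on $|S|$.

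Let $K\subseteq S$ be closed and nonempty. The smaller set $K^\circ=K\setminus\operatorname{ex}(K)$ is closed, since a sink of a district remains one when other vertices are deleted. By Lemma 3.6, the first round of $\mathfrak P(B)$ selects $\mathcal D(K)$ whenever $\operatorname{ex}(K)\subseteq B\subseteq K$. Hence
$$
\begin{aligned}
\sum_{\operatorname{ex}(K)\subseteq B\subseteq K}\rho_{K\setminus B}\,m_B
&=\Phi_{K^\circ}\prod_{C\in\mathcal D(K)}\hat\theta_C
=\prod_{C\in\mathcal D(K)}\hat\theta_C\,Z_{C\setminus H(C)}\\
&=\prod_{C\in\mathcal D(K)}Y_C
=\sum_{\operatorname{ex}(K)\subseteq B\subseteq K}\rho_{K\setminus B}\,w_B.
\end{aligned}
$$
The second equality uses the induction hypothesis and the product rule, the third is (3.2), and the last multiplies out the product. For $K=\varnothing$ both outer sums equal one. Multiply by $\rho_{S\setminus K}$ and sum over closed $K\subseteq S$. By Lemma 3.6 each $B\subseteq S$ occurs exactly once, so $\Phi_S=Z_S$. ∎

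### A.2. Proofs in Section 4

**Proof of Theorem 4.1.** *Step 1: inverse identities.* By Proposition 3.7, $\Phi(\theta)=Z_V\{w(\theta)\}$. This is a polynomial, so $\Omega$ is open, and the sink rule gives $\Sigma_V\Phi(\theta)=1$.

If $\theta\in\Omega$, then $\Phi(\theta)\in\mathcal N_+(\mathcal G)$ by Proposition 3.3, and $\Theta\{\Phi(\theta)\}=\theta$ by Lemma 3.5. Conversely, any $q\in\mathcal N_+(\mathcal G)$ equals $Z_V(w)$ for some $w$. Lemma 3.5 gives $w=w\{\Theta(q)\}$, so $q=\Phi\{\Theta(q)\}$.

The recovery map of [15] computes $q_C$ by ancestral margins and by products of ordered conditionals over a district. The sink rule and a telescoping product in Lemma 3.2(i) show that this also returns $Z_C$. The argument therefore covers that version of $\Theta$ too.

*Step 2: embedding.* The left inverse $\Theta$ is smooth on an open set containing the image. Hence $\Phi$ has injective differential on $\Omega$ and is a homeomorphism onto its image. This, with the openness of $\Omega$, also gives the assertion about $u_1,\dots,u_m$.

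*Step 3: scores.* Step 2 shows that $J_P$ is injective, and $J_Pu$ is the score of the model path $\Phi\{\Theta(p)+tu\}$. Conversely, any model path differentiable at zero satisfies $p_t=\Phi(\theta_t)$ near zero, with $\theta_t=\Theta(p_t)$. Its score is $J_P\dot\theta_0$. ∎

**Proof of Theorem 4.2.** Applying the isomorphism $J_P$ to $U=\bigoplus_CU_C$ gives both direct sums and the dimensions.

For orthogonality, take any topological order of the vertices and write
$$p_\theta=\Phi(\theta)=\prod_{v\in V}p_\theta(x_v\mid x_{<v}).$$
By Lemmas 3.2(i) and 3.5, the factor at $v$ depends only on the blocks of $\theta$ inside the district of $v$. Every $s\in\mathcal S_D^{\rm nat}$ is therefore a sum $\sum_{v\in D}s_v$, where $s_v$ is a directional derivative of $\log p_\theta(x_v\mid x_{<v})$.

Each $s_v$ is a function of $X_{\le v}$, and $\mathbb E_P(s_v\mid X_{<v})=0$ because the conditional sums to one. Two such functions at distinct vertices are orthogonal, as one sees by conditioning on the predecessors of the later vertex. Distinct districts share no vertex, so their score spaces are orthogonal. ∎

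**Proof of Corollary 4.3.** The entries of $b_D$ are a basis of $\mathcal S_D^{\rm nat}$, so $G_D$ is positive definite. For any vectors $c_D$, Theorem 4.2 shows that $s=\sum_Db_D^\top G_D^{-1}c_D$ is the unique element of $\mathcal T_P$ with $\mathbb E_P(b_Ds)=c_D$ for all $D$. Take $c_D=\mathbb E_P(b_Df)$ for the projection and $c_D=\nabla_DF$ for the gradient. ∎

**Proof of Corollary 4.4.** Each $D\in\mathcal D(R)$ is reachable in both $\mathcal G$ and $\mathcal G_R$. By (F2), its intrinsic subsets in either graph are the nonempty connected sets reachable from $D$, so they are the same.

Evaluation at $a_D$ changes no coordinate in $R$. It therefore preserves the zero-sum conditions and turns the equations (3.2) for $C\subseteq D$ into those of $\mathcal G_R$ at $\operatorname{Sel}\theta$. By uniqueness in Lemma 3.5, the function $Z_D$ of $\mathcal G_R$ is $q_D|_{a_D}>0$. Multiply over $D$, and apply Propositions 3.7 and 3.3 in $\mathcal G_R$. ∎

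## References

1. Bhattacharya, R., Nabi, R. and Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *J. Mach. Learn. Res.* **23**(295), 1–76.
2. Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. *J. R. Stat. Soc. Ser. B* **70**, 287–309.
3. Edelman, P. H. and Jamison, R. E. (1985). The theory of convex geometries. *Geom. Dedicata* **19**, 247–270.
4. Evans, R. J. (2018). Margins of discrete Bayesian networks. *Ann. Statist.* **46**, 2623–2656.
5. Evans, R. J. and Richardson, T. S. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli* **25**, 848–876.
6. Gruber, C. and Kunz, H. (1971). General properties of polymer systems. *Comm. Math. Phys.* **22**, 133–161.
7. Lancaster, H. O. (1969). *The Chi-Squared Distribution.* Wiley, New York.
8. Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.
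9. Phung, T. and Shpitser, I. (2026). A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439.
10. Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.* **51**, 334–361.
11. Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* **7**, 1393–1512.
12. Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. In *Proc. 18th Conference on Uncertainty in Artificial Intelligence*, 519–527.
13. Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data.* Springer, New York. Theorem 4.5 there is the standard decomposition into conditional scores, whose argument is repeated in the proof of Theorem 4.2.
14. Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proc. 6th Conference on Uncertainty in Artificial Intelligence*.
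15. Wei, H. (2026). Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939.
16. Zhao, Q. (2025). On statistical and causal models associated with acyclic directed mixed graphs. arXiv:2501.03048.
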